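\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}

\title{\bf Normal Tests for Independence via Generalized Mutual Information: Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test of independence with a normal reference distribution is attractive when a contingency table is large or of unknown size. Zhang and Zhang (2022) obtained one by splitting generalized mutual information into two parts, and proved normality for a fixed finite table with non-uniform marginals. This article allows countable alphabets and marginals that change with the sample size $n$, and has two main results. First, for escort orders above one and non-degenerate marginals, an explicit condition is shown to be necessary and sufficient for both studentized parts to be asymptotically standard normal. Second, a corrected statistic is given that is asymptotically equivalent to the original one in the original setting. It yields a consistent test and obeys a Berry--Esseen bound for all marginals, uniform ones included. Given the margins, it is asymptotically normal whenever any label-invariant statistic is. In a balanced square table, the original statistics need $o(n^{1/2})$ cells, while the corrected one allows $o(n^3)$.
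\end{abstract}

\section{Introduction and Summary}

Let $(X,Y)$ take values in a product of two countable alphabets, with joint distribution $r=(r_{ij})$ and marginals $p=(p_i)$ and $q=(q_j)$. Letters of probability zero are discarded, and $p_1$ and $q_1$ are the largest marginal probabilities. An iid sample of size $n\ge2$ gives cell counts $f_{ij}$ and empirical distributions $\hat r$, $\hat p$ and $\hat q$. The hypothesis to be tested is $H_0:r=p\otimes q$. To describe large or sparse tables, $r$ is allowed to depend on $n$.

\citet{ZZ} write the generalized mutual information of \citet{Z20} as a sum $T_A+T_B$. Their Propositions 1 and 2 show that the studentized plug-in estimators $Z_A$ and $Z_B$ of the two terms are asymptotically standard normal under $H_0$. The test is intended for large or sparse tables, but the proof is for a fixed finite table in which neither marginal is uniform. Every expected count then grows linearly in $n$. This leaves two questions: for exactly which tables do the normal limits hold, and what can be done for the others?

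The closest limit theorems concern one functional at a time. \citet{ZS} treat generalized entropy of integer order for a fixed distribution on a countable alphabet. \citet{PRSW}, \citet{GZ} and \citet{YM} give sufficient conditions for normality of R\'enyi functionals and diversity indices in triangular arrays, the last with rates. These results do not settle the first question. The term $T_A$ is a signed sum of three dependent entropies whose linear parts partly cancel and whose biases might also cancel, and $T_B$ is not a combination of such functionals.

Other normal tests are known. Normal limits for Pearson and likelihood ratio statistics with many cells hold under regularity conditions on the cell probabilities \citep{Morris,Koehler}. The kernel statistics of \citet{SKR} and \citet{LLB} obtain normal limits by splitting or ordering the sample, so they are not functions of the table. The test of \citet{BS} has exact level and an optimal detection rate, and is calibrated by permutations.

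Both questions are answered below.
\begin{enumerate}
\item For escort order $\lambda>1$ and non-degenerate marginals, $Z_A$ and $Z_B$ are both asymptotically standard normal if and only if $\sigma\sqrt n/K_n\to\infty$. Here $\sigma^2$ is the delta-method variance and $K_n$ is an explicit effective number of cells. The condition fails, for instance, in sparse versions of the tables simulated by \citet{ZZ}.
\item For every $\lambda\neq1$ and all marginals, a closed-form correction of $Z_A$ is within $C\ln(e^2+N_n)/\sqrt{N_n}$ of the normal law. Here $C$ is an absolute constant and $N_n$ is an explicit effective sample size. Unless $N_n\to\infty$, no label-invariant statistic is asymptotically normal given the margins.
\end{enumerate}
The correction relies on two existing tools: the combinatorial central limit theorem of \citet{Hoeffding}, with the rate of \citet{Bolthausen}, and the power enhancement device of \citet{FLY}.

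Section 2 states the results, Section 3 works out three examples, and Section 4 contains remarks. The proofs are in the Appendix.

\section{Toward a Normal Test for All Marginals}

Fix $\lambda>0$ with $\lambda\ne1$. For a distribution $\pi$, let $\pi_k^*=\pi_k^\lambda/\sum_l\pi_l^\lambda$ be its power escort, and let $G(\pi)$ be the Shannon entropy of $\pi^*$. Put
\[
\pi_0=\exp\Big(\sum_k\pi_k^*\ln\pi_k\Big),\qquad
A_k(\pi)=\lambda\,\frac{\pi_k^*}{\pi_k}\ln\frac{\pi_k}{\pi_0}.
\]
For $\lambda<1$ these quantities are used only when the support is finite. Direct calculation gives $G(\pi)=\ln\sum_k\pi_k^\lambda-\lambda\ln\pi_0$, $\partial G/\partial\pi_k=-\lambda A_k(\pi)$ and $\sum_k\pi_kA_k(\pi)=0$.

Let $M\ge0$ be the mutual information of the joint distribution $r^*$. The two terms of \citet{ZZ} are
\[
T_A=G(p)+G(q)-G(r),\qquad T_B=M-T_A .
\]
Both vanish under $H_0$. The gradient of $T_A$ and the delta-method variance are
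\begin{equation}\label{psi}
\psi_{ij}=\lambda\,[A_{ij}(r)-A_i(p)-A_j(q)],\qquad \sigma^2=\sum_{i,j}r_{ij}\psi_{ij}^2 .
\end{equation}
A hat denotes evaluation at $\hat r$, with sums over occupied cells. The statistics are $Z_A=\sqrt n\,\hat T_A/\hat\sigma$ and $Z_B=\sqrt n\,\hat T_B/\hat\sigma$, taken to be zero if $\hat\sigma=0$. The test of \citet{ZZ} rejects when $\max(|Z_A|,|Z_B|)$ exceeds the upper normal quantile $z_{\alpha/2}$.

Define the mean-zero scores
\begin{equation}\label{scores}
u_i=p_i^*/p_i-1,\quad a_i=A_i(p),\qquad v_j=q_j^*/q_j-1,\quad b_j=A_j(q).
\end{equation}
Their norms and inner products are taken in $L^2(p)$ and $L^2(q)$.

\begin{lemma}\label{lem:var}
Under $H_0$, $\psi_{ij}=\lambda(a_iv_j+u_ib_j)$ and
\begin{equation}\label{var}
\sigma^2=\lambda^2\big(\|a\|^2\|v\|^2+\|u\|^2\|b\|^2+2\langle a,u\rangle\langle b,v\rangle\big)
\le\lambda^2\sum_{i,j}r_{ij}A_{ij}(r)^2 .
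\end{equation}
If $p$ is not uniform then $(\lambda-1)\langle a,u\rangle>0$, and likewise for $q$. Hence $\sigma>0$ exactly when neither marginal is uniform.
\end{lemma}

The first result concerns the original statistics. Let $\mu=\max(1,\lambda-1)$. The marginals are called non-degenerate if, for some $c_0>0$ and all $n$,
\begin{equation}\label{nondeg}
\sum_{i\ge2}(p_i/p_1)^\mu\ge c_0,\qquad \sum_{j\ge2}(q_j/q_1)^\mu\ge c_0 .
\end{equation}
For $\lambda\le2$ this says only that $p_1$ and $q_1$ stay away from one. Any fixed marginals with at least two letters satisfy it. With $\bar r_{ij}=\max(r_{ij},1/n)$ and $\ln_+=\max(\ln,0)$, define
\[
K_n=\frac{\sum_{i,j}r_{ij}\,\bar r_{ij}^{\,\lambda-2}\,[1+\ln_+(r_0/\bar r_{ij})]}{\sum_{i,j}r_{ij}^\lambda}.
\]
For a uniform table with at most $n$ cells, $K_n$ is the number of cells.

\begin{prop}\label{prop:exact}
Let $\lambda>1$, and suppose that $H_0$ and \eqref{nondeg} hold for every $n$. Then $Z_A\dto N(0,1)$ and $Z_B\dto N(0,1)$ both hold if and only if
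\begin{equation}\label{crit}
\sigma\sqrt n/K_n\longrightarrow\infty .
\end{equation}
In that case also $\sqrt n\,\hat T_A/\sigma\dto N(0,1)$, $\hat\sigma/\sigma\pto1$ and $Z_A+Z_B\pto0$.
\end{prop}

The quantity $K_n/n$ measures the nonlinear parts of $\hat T_A$ and $\hat T_B$. This suggests replacing $\hat T_A$ by the tangent of $T_A$ at $\hat p\otimes\hat q$. Under $H_0$ the tangent has mean exactly zero given the margins. It can also be used when $p$ is uniform, because $\hat p$ is then usually not uniform. Its scores are winsorized so that a few observations cannot dominate it. The construction has three steps.

\emph{Step 1.} Let $L_k$ be the number of row letters observed exactly $k$ times, and put $\hat\theta_X=1-\max_{k\ge1}kL_k/n$. Define $\hat\theta_Y$ from the columns in the same way. Set
\[
\hat N=n\hat\theta_X\hat\theta_Y,\qquad\gamma=1/\ln(e^2+\hat N),\qquad
\eta_X=\gamma\hat\theta_X,\qquad\eta_Y=\gamma\hat\theta_Y .
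\]
If $\hat N=0$, put $Z_0=0$ and go to Step 3.

\emph{Step 2.} Compute the scores \eqref{scores} from $\hat p$ and $\hat q$. For a row score $\varphi$, let $\underline\varphi$ be the least $t$ with $\hat p(\varphi\le t)\ge\eta_X$, and $\overline\varphi$ the greatest $t$ with $\hat p(\varphi\ge t)\ge\eta_X$. Clip $\varphi$ to $[\underline\varphi,\overline\varphi]$, subtract the $\hat p$-mean of the result, and call it $\varphi^\circ$. If $(\lambda-1)\sum_i\hat p_ia_i^\circ u_i^\circ\le0$, replace $a^\circ$ by $(\lambda-1)u^\circ$. Treat the column scores in the same way, and put
\[
\psi^\circ_{ij}=a_i^\circ v_j^\circ+u_i^\circ b_j^\circ,\qquad
\sigma_\circ^2=\sum_{i,j}\hat p_i\hat q_j(\psi_{ij}^\circ)^2,\qquad
Z_0=\frac{\sqrt{n-1}}{\sigma_\circ}\sum_{i,j}\hat r_{ij}\psi_{ij}^\circ .
\]
The Appendix shows that $\sigma_\circ>0$.

\emph{Step 3.} Let $\Delta$ be the Euclidean distance between $r$ and $p\otimes q$. With $\operatorname{sgn}0=1$, the corrected statistic is
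\[
Z_C=Z_0+\Gamma\operatorname{sgn}Z_0,\qquad
\Gamma=\max\big(0,\ \sqrt n\,\hat\Delta-3-3\sqrt{\ln n}\big).
\]
The term $\Gamma$ secures consistency, which is the role of $Z_B$ in the original test.

A function of the table is called \emph{label-invariant} if it is unchanged when rows or columns are relabelled. Pearson's statistic, $Z_A$, $Z_B$ and $Z_C$ are examples. For a statistic $Z$, let
\[
d_n(Z)=\E\sup_t\big|\Prob(Z\le t\mid\hat p,\hat q)-\Phi(t)\big| .
\]
This is an upper bound for $\sup_t|\Prob(Z\le t)-\Phi(t)|$. Finally, let
\[
\theta(p)=\min\Big\{1-p_1,\ \sum_ip_i\min(1,np_i)\Big\},\qquad N_n=n\,\theta(p)\,\theta(q).
\]
The factor $\theta(p)$ is small only when a typical sample is nearly constant or has few repeated letters.

\begin{prop}\label{prop:all}
Suppose $H_0$ holds.
\begin{enumerate}
\item There is an absolute constant $C$ such that, for all $\lambda\ne1$, $n\ge2$, $p$ and $q$,
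\[
d_n(Z_C)\le C\,\frac{\ln(e^2+N_n)}{\sqrt{N_n}} .
\]
\item If $N_n$ does not tend to infinity, then no sequence of label-invariant statistics satisfies $d_n\to0$.
\item If $p$ and $q$ are fixed, finitely supported and non-uniform, then $Z_C-Z_A\pto0$.
\end{enumerate}
\end{prop}

The corrected test rejects when $|Z_C|>z_{\alpha/2}$. The next result shows that it is consistent, uniformly over alphabets. It also detects alternatives that the original test misses.

\begin{prop}\label{prop:power}
For every $r$ with $\sqrt n\,\Delta>6+6\sqrt{\ln n}+z_{\alpha/2}$,
\[
\Prob(|Z_C|>z_{\alpha/2})\ge1-3/n .
\]
In contrast, fix non-uniform marginals on $I$ and $J$ letters with $(I-1)(J-1)\ge2$, and let $0<\delta_n=o(n^{-1/4})$. There are alternatives with these marginals and $\Delta=\delta_n$ along which the power of the original test tends to $\alpha$.
\end{prop}

\section{Examples}

\emph{Fixed marginals.} Let $p$ and $q$ be fixed, each with at least two and possibly infinitely many letters. Then $N_n\asymp n$. Hence $d_n(Z_C)=O(n^{-1/2}\ln n)$ for every $\lambda\ne1$, with no tail condition and no exception for uniform marginals. For the original statistics with $\lambda>1$, condition \eqref{crit} fails if a marginal is uniform. Otherwise it holds in every finite table, where $K_n$ is bounded. It also holds in every infinite table with non-uniform marginals if $\lambda>3/2$, because $K_n=O(n^{\max(2-\lambda,0)}\ln n)$.

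\emph{Balanced tables.} Let $\lambda>1$, and let both marginals have $I\ge2$ letters with probabilities of order $1/I$. Then $\sigma=O(1)$. Moreover $K_n\asymp I^2$ if $I^2\le n$, and $K_n$ is at least of order $n$ otherwise. Thus \eqref{crit} is equivalent to $I^2=o(\sigma\sqrt n)$, which requires $o(n^{1/2})$ cells. On the other hand $N_n\asymp n\min(1,n/I)^2$. So $d_n(Z_C)\to0$ exactly when there are $o(n^3)$ cells, and no label-invariant statistic has a larger range.

\emph{The tables of \citet{ZZ}.} Their simulations use $\lambda=2$ and
\[
p=q=\big(1-s,\ s/(I-1),\ \dots,\ s/(I-1)\big).
\]
Fix $s\in(0,1)$ and let $I\to\infty$. Then $\|u\|\asymp1$ and $\|a\|\asymp(\ln I)/I$, so $\sigma\asymp(\ln I)/I$. Also $K_n\asymp\ln\min(I,n)$. Condition \eqref{crit} becomes $n/I^2\to\infty$, which means that every expected count tends to infinity. If $I^2/\ln^2I\ll n\ll I^2$, expansion \eqref{final} below gives $Z_A\pto-\infty$, and the size of the original test tends to one. For the corrected test, $N_n\asymp n$ however fast $I$ grows.

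\section{Remarks}

Two details of \citet{ZZ} need comment. First, $\sigma^2$ in \eqref{psi} is their $\nabla^\tau\Sigma\nabla$ with the exact gradient of $T_A$. The derivatives printed in their appendix contain extra factors that appear to be misprints. Second, their $Z_{AB}$ is whichever of $Z_A$ and $Z_B$ is larger in absolute value. Since $Z_A+Z_B=\sqrt n\,\hat M/\hat\sigma$, it is non-negative whenever $\hat M>0$. Its limit in their setting is therefore $|N(0,1)|$ rather than $N(0,1)$. This does not affect their two-sided test.

The logarithm in Proposition \ref{prop:all} is the price of letting the winsorizing vanish. With a constant $\gamma\in(0,1/2]$ the same proof gives $C/(\gamma\sqrt{N_n})$, and Part 3 still holds when all marginal probabilities exceed $\gamma$. This order cannot be improved in general. For fixed binary marginals, the law of the table given its margins typically has an atom of order $n^{-1/2}$.

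The results have the following limits. Proposition \ref{prop:exact} does not cover $\lambda<1$ or marginals that violate \eqref{nondeg}, although Proposition \ref{prop:all} covers both. The impossibility statement concerns normality given the margins. The permutation test of \citet{BS} detects $\Delta\gg n^{-1/2}$ without the factor $\sqrt{\ln n}$, so the advantage of $Z_C$ over that test is its closed-form calibration and not its power. The constants in $\Gamma$ have not been optimized, and no simulations are reported.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Under $H_0$, $r^*=p^*\otimes q^*$ and $r_0=p_0q_0$. Hence $A_{ij}(r)=(a_iv_j+u_ib_j)+(a_i+b_j)$. The two brackets are orthogonal in $L^2(r)$, which gives the formula for $\psi$ and \eqref{var}. Next, $(\lambda-1)\langle a,u\rangle$ is the covariance under $p^*$ of $(\lambda-1)u_i$ and $\lambda\ln p_i$. Both are strictly increasing functions of $p_i$, so the covariance is positive unless $p$ is uniform. If $p$ is uniform then $a=u=0$.
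\end{proof}

Until the end of the proof of Proposition \ref{prop:exact}, its hypotheses are in force. The positive constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\lambda$, $c_0$ and the order of any moment taken. With $h=c_0/(1+c_0)$, condition \eqref{nondeg} gives $p_1,q_1\le1-h$.

Multinomial counts are negatively associated \citep{JP}. In particular, increasing functions of two different counts have non-positive covariance. Also, the mean of a product of non-negative increasing functions of different counts is at most the product of the means.

For $x>0$ write
\[
y=\max(x,1),\qquad w(x)=xy^{\lambda-2},\qquad\omega(x)=w(x)/x^\lambda ,
\]
and put $w(0)=0$ and $\kappa=\min(1,\lambda-1)$. For $t\ge1$,
\begin{equation}\label{scale}
t^\kappa\le w(tx)/w(x)\le t^\mu,\qquad t^\kappa\le\omega(x)/\omega(tx)\le t^\mu .
\end{equation}
Thus $\omega(xe^{-z})/\omega(x)\ge\min(e^{\kappa z},e^{\mu z})\ge\kappa/\mu+\kappa z$ for real $z$. For a random $z$ with mean zero, it follows that
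\begin{equation}\label{jensen}
\E\,\omega(xe^{-z})\gtrsim\omega(x).
\end{equation}

Let $f$ be binomial with mean $x$. Let $\rho$ and $\rho'$ be the first-order Taylor remainders about $x$, evaluated at $f$, of $t\mapsto t^\lambda$ and $t\mapsto t^\lambda\ln(t/y)$. In particular,
\[
\rho=f^\lambda-x^\lambda-\lambda x^{\lambda-1}(f-x)\asymp(f^{\lambda/2}-x^{\lambda/2})^2 ,
\]
as is seen by letting $f/x$ tend to $0$, $1$ and $\infty$. Put
\[
\xi=|f^{\lambda-1}-x^{\lambda-1}|+|f^{\lambda-1}\ln(f/y)-x^{\lambda-1}\ln(x/y)| .
\]
When the number of trials is $n$, write $D(x)=\E\rho/x^\lambda=\E(f/x)^\lambda-1$.

\begin{lemma}\label{lem:bin}
\begin{enumerate}
\item $\E\rho+\E|\rho'|\lesssim w(x)$ and $\E\rho^2+\E f\xi^2\lesssim w(x)y^{\lambda-1}$. If $x\ge1$, then $\E\rho^4\lesssim w(x)^4$.
\item If the success probability is at most $1-h$, then $\E\rho\gtrsim\Var f^{\lambda/2}\gtrsim w(x)$.
\item $D(tx)\ge(1+c)D(x)$ for $0<x\le n$ and $0<t\le1-h$.
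\end{enumerate}
\end{lemma}

\begin{proof}
1. For $x<1$, use $\E f^k\lesssim x$ for fixed $k\ge1$, together with $x^{\lambda-1}|\ln x|\lesssim1$. For $x\ge1$, put $\delta=f/x-1$, so that $\E|\delta|^k\lesssim x^{-k/2}$. Each of $\rho/x^\lambda$, $|\rho'|/x^\lambda$ and $f\xi^2/x^{2\lambda-1}$ is at most $C(\delta^2+|\delta|^{2\lambda})$. The bounds follow.

2. The first inequality follows from $\rho\asymp(f^{\lambda/2}-x^{\lambda/2})^2$. For $x$ below any fixed constant,
\[
\Var f^{\lambda/2}\ge\Prob(f=0)\Prob(f\ge1)\ge e^{-x/h}(1-e^{-x})\gtrsim w(x).
\]
For large $x$, $\Var f\ge hx$. By the Berry--Esseen theorem, the events $f\le x$ and $f\ge x+\sqrt{hx}$ then each have probability at least $1/10$. Hence $\Var f^{\lambda/2}\gtrsim x^{\lambda-1}$.

3. Given $f$, let $f'\sim\Bin(f,t)$, so that $f'\sim\Bin(n,tx/n)$. Applying Part 2 conditionally gives
\[
(tx)^\lambda[D(tx)-D(x)]=\E[f'^{\lambda}-(tf)^\lambda]\gtrsim\E w(tf)\gtrsim w(tx).
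\]
The last step uses $\Prob(f\ge1)\ge x/2$ if $x<1$, and $\Prob(f\ge x/2)\ge c$ if $x\ge1$. Thus $D(tx)-D(x)\gtrsim\omega(tx)\ge\omega(x)\gtrsim D(x)$.
\end{proof}

Now consider a distribution $\pi$ with sample counts $f_k$. Put $x_k=n\pi_k$, $m=n\pi_0$, $S=\sum_kx_k^\lambda$, $\hat S=\sum_kf_k^\lambda$, and
\[
\eps=\sum_k\pi_k^*\,\omega(x_k)=\frac1S\sum_kw(x_k),\qquad
B=\lambda\sum_k\pi_k^*D(x_k)\ln_+\frac m{y_k}.
\]
The following bound is used repeatedly:
\begin{equation}\label{key}
x^{\lambda-1}[1+\ln^2(x/m)]\lesssim S/m\qquad(0<x\le\max_kx_k).
\end{equation}
For $x\le m$, the left side is at most $Cm^{\lambda-1}$, and $m^\lambda\le S$. For $x>m$, use $x^{\lambda-1}\le S/x$. Since $A_k(\pi)/n=\lambda x_k^{\lambda-1}\ln(x_k/m)/S$, it follows that
\begin{equation}\label{Abound}
\max_k|A_k(\pi)|/n\lesssim1/m,\qquad\sum_k\pi_kA_k(\pi)^2/n\lesssim1/m .
\end{equation}

\begin{lemma}\label{lem:one}
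If $\eps\to0$, then $1/m\lesssim\eps$ for large $n$, and
\begin{align}
&G(\pi)-G(\hat\pi)=\lambda\sum_k\hat\pi_kA_k(\pi)-B+O_p(\eps+B\sqrt\eps),\label{expand}\\
&\frac1n\sum_k\hat\pi_k[A_k(\hat\pi)-A_k(\pi)]^2=O_p(\eps^2).\label{stud}
\end{align}
\end{lemma}

\begin{proof}
Under $\pi^*$, $\ln(m/x_k)$ has mean zero. So $\eps\gtrsim\omega(m)$ by \eqref{jensen}, and hence $m\to\infty$ and $1/m\lesssim\eps$. In particular, \eqref{key} applies at every $y_k$.

Put $s=\hat S/S-1$ and $t=\lambda S^{-1}\sum_kf_k^\lambda\ln(f_k/m)$. Then
\begin{equation}\label{identity}
G(\pi)-G(\hat\pi)=t/(1+s)-\ln(1+s).
\end{equation}
Both $s$ and $t$ vanish when every $f_k=x_k$. Their linear parts are
\[
s_1=\frac\lambda S\sum_kx_k^{\lambda-1}(f_k-x_k),\qquad
t_1=s_1+\lambda\sum_k\hat\pi_kA_k(\pi).
\]
These have mean zero and, by \eqref{key}, variance $O(1/m)$. The remainders are
\[
s-s_1=\frac1S\sum_k\rho_k,\qquad
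t-t_1=\frac\lambda S\sum_k\Big[\rho_k'+\rho_k\ln_+\frac{y_k}m\Big]-R,
\]
where $R=\lambda S^{-1}\sum_k\rho_k\ln_+(m/y_k)$ has mean $B$. The two displayed sums, with their prefactors, are $O_p(\eps)$. This follows from Lemma \ref{lem:bin}(1) and $\omega(x)\ln_+(y/m)\le1/m$.

To bound the variance of $R$, split $\rho_k$ into its parts on $\{f_k>x_k\}$ and $\{f_k\le x_k\}$. The first is increasing in $f_k$ and the second is decreasing. Negative association, applied to each of the two resulting sums, and \eqref{key} give
\[
\Var R\lesssim S^{-2}\sum_kw(x_k)y_k^{\lambda-1}\ln^2(m/y_k)\lesssim\eps/m\lesssim\eps^2 .
\]
Thus $s=s_1+O_p(\eps)=O_p(\sqrt\eps)$ and $t=t_1-B+O_p(\eps)=O_p(\sqrt\eps+B)$. The right side of \eqref{identity} is $t-s+O_p(|st|+s^2)$, which proves \eqref{expand}.

For \eqref{stud}, use the seminorm $\|g\|_f^2=\sum_kf_kg_k^2$, and put $\bar A_k=\lambda f_k^{\lambda-1}\ln(f_k/m)/S$. Then
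\[
|\bar A_k-A_k(\pi)/n|\le\lambda\xi_k(1+|\ln(y_k/m)|)/S .
\]
Lemma \ref{lem:bin}(1) and \eqref{key} give $\E\|\bar A-A(\pi)/n\|_f^2\lesssim\eps/m\lesssim\eps^2$. With \eqref{Abound}, this also gives $\|\bar A\|_f=O_p(\sqrt\eps)$. For observed letters,
\[
\frac{A_k(\hat\pi)}n-\bar A_k=-\frac s{1+s}\,\bar A_k-\frac t{(1+s)^2}\,\frac{f_k^{\lambda-1}}S .
\]
The first term has seminorm $O_p(\eps)$. For the second, \eqref{key} gives
\[
\E\|f^{\lambda-1}/S\|_f^2\lesssim S^{-2}\sum_kx_ky_k^{2\lambda-2}\lesssim(1+\eps)/m .
\]
Since $B\lesssim\eps\ln m$, one has $t/\sqrt m=O_p(\eps)$. This proves \eqref{stud}.
\end{proof}

From now on $m$, $S$, $\hat S$, $\eps$ and $B$ refer to $r=p\otimes q$, and a subscript $p$ or $q$ marks the same quantity for a marginal. The next lemma shows that the marginal biases cannot cancel the joint bias.

\begin{lemma}\label{lem:cancel}
One has $\eps_p\le q_0^\kappa\eps$ and $\eps_q\le p_0^\kappa\eps$. If $\eps\to0$ and $\eps\sqrt m\to0$, then $B_p+B_q\le(1-c)B+C\eps$ for large $n$.
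\end{lemma}

\begin{proof}
Let $\E^*$ and $\Prob^*$ refer to a cell $(i,j)$ drawn from $p^*\otimes q^*$. By \eqref{scale}, $\omega(x_{ij})\ge q_j^{-\kappa}\omega(np_i)$, and Jensen's inequality gives $\E^*q_j^{-\kappa}\ge q_0^{-\kappa}$. This and symmetry prove the first claim.

The variables $z=\ln(p_0/p_i)$ and $z'=\ln(q_0/q_j)$ are independent with mean zero, and $x_{ij}=me^{-z-z'}$. Put $\Lambda=\ln m$, which is positive for large $n$. Write $t_\pm=\max(\pm t,0)$ and $[t]=\min(t_+,\Lambda)$. Then $B=\lambda\E^*\{D(x_{ij})[z+z']\}$. The logarithmic weight in $B_p$ is $\min(z_+,\ln m_p)\le[z]+\ln(1/q_0)$. By the first claim, $\eps_p\ln(1/q_0)\lesssim\eps$. Therefore
\begin{equation}\label{Bp}
B_p\le\lambda\E^*\{D(np_i)[z]\}+C\eps .
\end{equation}

Applying \eqref{jensen} conditionally on $z'$ gives $\E^*\omega(me^{-z'})\lesssim\eps$. This has two consequences. Since $\omega$ is decreasing,
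\[
\Prob^*(z'>\Lambda/2)\lesssim\eps/\omega(\sqrt m)=\eps\sqrt m\to0 .
\]
Since $\omega(x_{ij})z_-\le\omega(me^{-z'})z_-e^{-\kappa z_-}$, also $\E^*\{D(x_{ij})z_-\}\lesssim\eps$. These statements and \eqref{Bp} remain true with rows and columns exchanged.

Finally,
\[
[z+z']\ge[z_++z'_+]-z_--z'_-\ge[z]1_{\{z'\le\Lambda/2\}}+[z']1_{\{z\le\Lambda/2\}}-z_--z'_- .
\]
For the second inequality, the cap $\Lambda$ is inactive if both indicators equal one, and monotonicity suffices otherwise. Multiply by $\lambda D(x_{ij})$ and take expectations. By Lemma \ref{lem:bin}(3), $D(x_{ij})\ge(1+c)\max\{D(np_i),D(nq_j)\}$. Independence and \eqref{Bp} then give $B\ge(1+c)(1-o(1))(B_p+B_q)-C\eps$.
\end{proof}

\begin{lemma}\label{lem:M}
\begin{enumerate}
\item For large $n$, $\Prob\{\hat M\ge c\min(1,\eps)\}\ge c$.
\item If $\eps\to0$ and $\ln S=O(\ln m)$, then $\hat M=O_p(\eps+B)$.
\end{enumerate}
\end{lemma}

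\begin{proof}
Put $W=\eps S=\sum_{i,j}w(x_{ij})$, which is at least one, and $F=\sum_{x_{ij}<1}f_{ij}^\lambda$.

1. Let $\nu_1\ge\nu_2\ge\cdots$ be the squared singular values of the matrix $g=(f_{ij}^{\lambda/2})$. Their sum is $\hat S$, and $\hat S-\nu_1$ is the squared Frobenius distance from $g$ to the matrices of rank one. Relative entropy dominates squared Hellinger distance, so $\hat M\ge(\hat S-\nu_1)/\hat S$. The matrix $(x_{ij}^{\lambda/2})$ has rank one, so
\[
\hat S-\nu_1\le Q:=\sum_{i,j}(f_{ij}^{\lambda/2}-x_{ij}^{\lambda/2})^2 .
\]
Let $V$ be the sum of the squared $2\times2$ minors of $g$. By the Cauchy--Binet formula, $V=\sum_{k<l}\nu_k\nu_l\le\hat S(\hat S-\nu_1)$. Hence
\begin{equation}\label{V}
\hat M\ge V/\hat S^2,\qquad V\le\hat SQ .
\end{equation}

Expanding $F^4$ and using negative association gives $\E F^4\lesssim\sum_{k=1}^4W^k\lesssim W^4$. Also $Q\lesssim\sum_{x_{ij}\ge1}\rho_{ij}+F+W$ and $\hat S\le2S+2Q$. By Lemma \ref{lem:bin}(1) and the Minkowski and Cauchy--Schwarz inequalities,
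\begin{equation}\label{mom}
\E Q^4\lesssim W^4,\qquad\E\hat S^4\lesssim(S+W)^4,\qquad\E V^2\lesssim W^2(S+W)^2 .
\end{equation}

For a lower bound on $\E V$, take $i\ne i'$ and $j\ne j'$, and number the cells $(i,j)$, $(i',j')$, $(i,j')$, $(i',j)$ from 1 to 4. Given $f_2$ and $f_3$, the count $f_1$ is binomial with $n'=n-f_2-f_3$ trials. Its success probability lies between $r_{ij}$ and $p_i\le1-h$, and its conditional association with $f_4$ is negative. On $\{n'\ge hn/2\}$, Lemma \ref{lem:bin}(2) therefore gives
\[
\E\{(g_1g_2-g_3g_4)^2\mid f_2,f_3\}\ge g_2^2\Var(g_1\mid f_2,f_3)\gtrsim f_2^\lambda\,w(x_1).
\]
Cells 2 and 3 have total probability at most $1-h$. So, uniformly in the cells,
\[
\E\{f_2^\lambda;\,n'<hn/2\}\le n^{\lambda-1}x_2\Prob\{\Bin(n-1,h)<hn/2\}=o(x_2),
\]
while $\E f_2^\lambda\ge\max(x_2,x_2^\lambda)$. Thus the squared minor has mean at least $c\,w(x_1)\{x_2^\lambda+w(x_2)\}$.

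Sum this over $i,j\ge2$, $i'\ne i$ and $j'\ne j$, which counts each minor at most four times. The array $x^\lambda+w(x)$ has total $S+W$, and its first row and column dominate the others entrywise. Deleting row $i$ and column $j$ therefore leaves at least $(S+W)/4$. By \eqref{scale} and \eqref{nondeg}, $\sum_{i\ge2}w(x_{ij})\ge c_0w(x_{1j})$, and likewise for columns, so $\sum_{i,j\ge2}w(x_{ij})\ge h^2W$. Hence $\E V\gtrsim W(S+W)$.

By \eqref{mom} and the Paley--Zygmund and Markov inequalities, $V\ge cW(S+W)$ and $\hat S\le C(S+W)$ hold together with probability at least $c$. On that event, \eqref{V} gives $\hat M\gtrsim\eps/(1+\eps)$.

2. Draw a cell from $\hat r^*$, and let $\chi$ indicate that $x_{ij}<1$. This event has probability $\beta=F/\hat S$. By the chain rule, $\hat M$ is at most the entropy of $\chi$ plus the conditional mutual information given $\chi$.

The entropy of $\chi$ is at most $\beta\ln(1/\beta)+\beta$. Given $\chi=1$, every possible cell has probability at least $1/F$, so the mutual information is at most $\ln F$. Given $\chi=0$, it is at most the relative entropy with respect to the product distribution $r^*$. Using $t\ln(t/S)\ge t-S$ with $t=\hat S-F$, these bounds give
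\[
\hat S\hat M\le F(1+\ln\hat S)+\sum_{x_{ij}\ge1}\Big(f_{ij}^\lambda\ln\frac{f_{ij}^\lambda}{x_{ij}^\lambda}-f_{ij}^\lambda+x_{ij}^\lambda\Big)+\sum_{x_{ij}<1}x_{ij}^\lambda .
\]
The summand in parentheses is non-negative and equals $\lambda\rho'_{ij}-\rho_{ij}$. So the two sums are $O_p(W)$. By Lemma \ref{lem:bin}(2), $\E F\lesssim\sum_{x_{ij}<1}x_{ij}\lesssim SB/\ln m$. Since $\hat S/S\pto1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Put $\tau=\sigma/\sqrt n$ and $\hat\tau=\hat\sigma/\sqrt n$. By Lemma \ref{lem:bin}, $K_n/n\asymp\eps+B$. Thus \eqref{crit} says that $\eps+B=o(\tau)$.

\emph{Bounds on $\tau$ and $\hat\tau$.} By \eqref{var} and \eqref{key},
\begin{equation}\label{tau}
\tau^2\lesssim S^{-1}\E^*\{x_{ij}^{\lambda-1}\ln^2(x_{ij}/m)\}\lesssim1/m .
\end{equation}
If $m\ge1$, then \eqref{jensen} gives $\tau^2\lesssim\eps$. If $m<1$, then
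\[
\E^*|\ln(x_{ij}/m)|=2\E^*\ln_+(m/x_{ij})\lesssim m^{\lambda-1}\eps,
\]
and $(mx_{ij})^{\lambda-1}|\ln(x_{ij}/m)|\lesssim y_{ij}^\lambda\le S+W$. In both cases,
\begin{equation}\label{taueps}
\tau^2\lesssim\eps(1+\eps).
\end{equation}
Applying \eqref{Abound} to $\hat r$, $\hat p$ and $\hat q$, each of which has $m\ge1$, shows that $\hat\tau\le C$ always. If $\eps\to0$, then Lemma \ref{lem:one} applies to $r$, $p$ and $q$, because $\eps_p,\eps_q\le\eps$. By \eqref{stud} and Minkowski's inequality,
\begin{equation}\label{tauhat}
\hat\tau=\Big(\frac1n\sum_{i,j}\hat r_{ij}\psi_{ij}^2\Big)^{1/2}+O_p(\eps)=O_p(\tau+\eps).
\end{equation}

\emph{The expansion when $\eps=o(\tau)$.} In this case $\eps\to0$ by \eqref{taueps}, and $\eps\sqrt m\to0$ by \eqref{tau}. Since $m_p,m_q\ge m$, \eqref{Abound} gives $\max|\psi_{ij}|\lesssim n\eps=o(\sigma\sqrt n)$. By Lindeberg's theorem, $U=\sum\hat r_{ij}\psi_{ij}/\tau\dto N(0,1)$. By Chebyshev's inequality, $\sum\hat r_{ij}\psi_{ij}^2/\sigma^2\pto1$, and so $\hat\tau/\tau\pto1$ by \eqref{tauhat}. Applying \eqref{expand} to $r$, $p$ and $q$, and using Lemma \ref{lem:cancel}, gives
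\begin{equation}\label{final}
\frac{\hat T_A}\tau=U-\frac{B'}\tau+o_p\Big(1+\frac B\tau\Big),\qquad cB-C\eps\le B'\le B,
\end{equation}
where $B'=B-B_p-B_q$ is not random. Hence, when $\eps=o(\tau)$, $Z_A\dto N(0,1)$ if and only if $B=o(\tau)$.

\emph{Sufficiency.} Suppose $\eps+B=o(\tau)$. It remains to show that $\hat M=o_p(\tau)$, since $Z_A+Z_B=\hat M/\hat\tau$. For $m\ge1$,
\[
x_{ij}^{\lambda-1}\ln^2(x_{ij}/m)\lesssim x_{11}^{\lambda-1/2}\le S^{1-1/(2\lambda)} .
\]
So \eqref{tau} gives $\tau^2\lesssim S^{-1/(2\lambda)}$. As $\tau\ge\eps\gtrsim1/m$ for large $n$, it follows that $S\lesssim m^{4\lambda}$. Lemma \ref{lem:M}(2) now gives $\hat M=o_p(\tau)$.

\emph{Necessity.} Suppose $Z_A$ and $Z_B$ both converge to $N(0,1)$. Then $\Prob(\hat\sigma=0)\to0$ and the pair is tight. In any subsequential joint limit, the sum of the coordinates is non-negative and has mean zero. Hence $\hat M/\hat\tau\pto0$. Since $\hat\tau\le C$, Lemma \ref{lem:M}(1) forces $\eps\to0$. Then \eqref{tauhat} gives $\hat M=o_p(\tau+\eps)$, and Lemma \ref{lem:M}(1) forces $\eps=o(\tau)$. Finally, \eqref{final} forces $B=o(\tau)$.
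\end{proof}

In the remaining proofs $\lambda\ne1$ is arbitrary, \eqref{nondeg} is not assumed, and $C$ is an absolute constant.

\begin{lemma}\label{lem:occ}
For every $p$ and $n\ge2$, $\Prob\{\hat\theta_X<\theta(p)/10\}\le C/\sqrt{n\theta(p)}$.
\end{lemma}

\begin{proof}
Write $\theta=\theta(p)$. It may be assumed that $n\theta\ge1$.

Suppose first that $p_1>3/4$. By Chebyshev's inequality, $(1-\hat p_1)/(1-p_1)\in[1/2,3/2]$ except with probability at most $4/(n\theta)$. Then $\hat p_1>1/2$, so $\hat\theta_X=1-\hat p_1\ge\theta/2$.

Now let $p_1\le3/4$. The number of observations whose letter is repeated is $n-L_1$. Its mean is $n\sum_ip_i\{1-(1-p_i)^{n-1}\}\ge n\theta/4$. Deleting one observation changes this number by at most two, and only if that observation is counted in it. The Efron--Stein inequality gives $\Var(n-L_1)\le4\E(n-L_1)$. Hence $\Prob(n-L_1<n\theta/8)\le64/(n\theta)$. It remains to show that
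\begin{equation}\label{ties}
\Prob(kL_k\ge0.9n\text{ for some }k\ge2)\le C/\sqrt n .
\end{equation}

Take $2\le k\le n/10$, and put $d=\lceil n/(2k)\rceil\ge5$. Condition on $t<d$ specified letters each occurring exactly $k$ times. The other $n'=n-tk>n/2$ observations are iid from some distribution $p'$. The expected number of further letters with count $k$ is
\[
\frac{n'}k\sum_ip_i'\Prob\{\Bin(n'-1,p_i')=k-1\}\le\frac{n'}k\sqrt{\frac5{24(k-1)}} .
\]
Here Stirling's formula is used in the form $\Prob\{\Bin(l,x)=j\}\le\sqrt{l/(6j(l-j))}$, valid for $0<j<l$ and all $x$. Multiplying these bounds controls the $d$th factorial moment of $L_k$. Markov's inequality then gives
\[
\Prob(kL_k\ge0.9n)\le\prod_{t=0}^{d-1}\frac{n-tk}{0.9n-tk}\sqrt{\frac5{24(k-1)}}\le\Big(\frac{0.6}{\sqrt{k-1}}\Big)^{d}.
\]
The sum over $k\le\sqrt n$ is at most $\sqrt n\,0.6^{\sqrt n/2}$. The sum over $k>\sqrt n$ is $O(n^{-3/4})$, because $d\ge5$.

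For $k>n/10$, note that $\max_i|\hat p_i-p_i|<1/20$ except with probability at most $400/n$. On that event no count reaches $0.9n$. So $kL_k\ge0.9n$ requires two of the at most 20 letters with $p_i\ge1/20$ to have equal counts above $n/10$. Given that two counts add up to $2k$, they are equal with probability at most $\binom{2k}k4^{-k}\le k^{-1/2}$. This proves \eqref{ties}.
\end{proof}

One more estimate is needed. For any distribution $\pi$, the Euclidean norm of $\hat\pi-\pi$ has mean at most $n^{-1/2}$, and one observation changes it by at most $\sqrt2/n$. By the bounded differences inequality \citep{McD}, it exceeds $(1+\sqrt{\ln n})/\sqrt n$ with probability at most $1/n$. Also $|\hat\Delta-\Delta|$ is at most the sum of these norms for $r$, $p$ and $q$. Hence, for every $r$,
\begin{equation}\label{conc}
\Prob\big(\sqrt n\,|\hat\Delta-\Delta|>3+3\sqrt{\ln n}\big)\le3/n .
\end{equation}

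\begin{proof}[Proof of Proposition \ref{prop:all}]
1. Fix margins with $\hat N>0$, and take norms in $L^2(\hat p)$ and $L^2(\hat q)$. Since $\eta_X\le1/2$, one has $\underline\varphi\le\overline\varphi$. A clipped row score takes each of its extreme values with probability at least $\eta_X$, so $\max|\varphi^\circ|\le\|\varphi^\circ\|/\sqrt{\eta_X}$.

If $u^\circ$ were zero, then $u$ would take one value with probability greater than $1-2\eta_X\ge1-\hat\theta_X$. This is impossible, because $u_i$ is a strictly monotone function of $\hat p_i$. The same statements hold for the columns. By the sign rule in Step 2, the cross term in the analogue of \eqref{var} is positive. Thus
\[
\sigma_\circ^2\ge\|a^\circ\|^2\|v^\circ\|^2+\|u^\circ\|^2\|b^\circ\|^2>0,\qquad
\max|\psi_{ij}^\circ|\le\sigma_\circ\sqrt{2/(\eta_X\eta_Y)} .
\]

The theorem of \citet{Bolthausen} is as follows. If an $n\times n$ array $(c_{kl})$ has zero row and column sums and $\sum c_{kl}^2=n-1$, and $\varpi$ is a uniform random permutation, then
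\[
\sup_t\Big|\Prob\Big(\sum_kc_{k,\varpi(k)}\le t\Big)-\Phi(t)\Big|\le\frac Cn\sum_{k,l}|c_{kl}|^3 .
\]
The right side is at most $C\max|c_{kl}|$. List the row letters $i_1,\dots,i_n$ and the column letters $j_1,\dots,j_n$ with their observed multiplicities. Under $H_0$ and given the margins, the table arises from a uniform random pairing of the two lists. The theorem therefore applies to $Z_0$ with $c_{kl}=\sqrt{n-1}\,\psi^\circ_{i_kj_l}/(n\sigma_\circ)$. It gives
\[
\sup_t|\Prob(Z_0\le t\mid\hat p,\hat q)-\Phi(t)|\le\frac C{\gamma\sqrt{\hat N}}=C\,\frac{\ln(e^2+\hat N)}{\sqrt{\hat N}} .
\]
The last expression decreases in $\hat N$. By Lemma \ref{lem:occ}, $\hat N\ge N_n/100$ except with probability at most $C/\sqrt{N_n}$. By \eqref{conc}, $\Prob(Z_C\ne Z_0)\le3/n$. Taking expectations proves Part 1.

2. Pass to a subsequence on which $N_n\le L$ for a constant $L$. If $\theta(p)=1-p_1$, call an entry of the row list \emph{exceptional} when it is not letter 1. Otherwise call it exceptional when its letter is repeated. In either case the number $e_X$ of exceptional entries is a function of $\hat p$, and $\E e_X\le n\theta(p)$. Define $e_Y$ likewise. Let $\Omega$ be the event that no two exceptional entries are paired.

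Given the margins, any two pairings in $\Omega$ differ by permutations of the non-exceptional entries of the two lists. Such permutations either leave the table unchanged or relabel singleton rows or columns. A label-invariant statistic $Z$ is therefore constant on $\Omega$, given the margins. Since $\Phi$ is continuous, $d_n(Z)\ge\Prob(\Omega)/2$. It remains to bound $\Prob(\Omega)$ from below.

Suppose $\theta(p),\theta(q)\le1/8$. By Markov's inequality and independence, $e_X\le2n\theta(p)$ and $e_Y\le2n\theta(q)$ hold together with probability at least $1/4$. Both numbers are then at most $n/4$, and
\[
\Prob(\Omega\mid\hat p,\hat q)=\prod_{k=0}^{e_X-1}\Big(1-\frac{e_Y}{n-k}\Big)\ge\exp(-2e_Xe_Y/n)\ge e^{-8L}.
\]

Otherwise, say $\theta(q)>1/8$, so that $s=n\theta(p)\le8L$. Note that $\{e_X=0\}\subset\Omega$. If $\theta(p)=1-p_1$, then $\Prob(e_X=0)=(1-s/n)^n\ge e^{-2s}$ for large $n$. If not, consider a sample whose size is Poisson with mean $2n$. It has no repeated letter with probability
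\[
\prod_ie^{-2np_i}(1+2np_i)\ge\exp\Big\{-2\sum_i\min(np_i,n^2p_i^2)\Big\}=e^{-2s},
\]
and its size is at least $n$ with probability tending to one. In both cases $\Prob(\Omega)\ge e^{-16L}-o(1)$.

3. Here $\hat N\pto\infty$, so $\gamma\pto0$. With probability tending to one, all letters are observed, both empirical marginals are non-uniform, and all their entries exceed $\gamma$. No score is then clipped, and by Lemma \ref{lem:var} none is replaced. So $\lambda\psi^\circ$ is the gradient of $T_A$ at $\hat p\otimes\hat q$, where $T_A$ vanishes. Since $\hat r-\hat p\otimes\hat q=O_p(n^{-1/2})$, Taylor's theorem gives $\hat T_A=\lambda\sum\hat r_{ij}\psi_{ij}^\circ+O_p(1/n)$. Both $\lambda\sigma_\circ$ and $\hat\sigma$ converge in probability to $\sigma>0$, and $\Prob(\Gamma>0)\to0$. The claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:power}]
The first statement follows from $|Z_C|\ge\Gamma$ and \eqref{conc}.

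For the second, let $\psi$ and $\sigma$ be evaluated at $p\otimes q$. The arrays with zero row and column sums form a space of dimension at least two. It contains an array $\zeta$ of unit Euclidean norm with $\sum\zeta_{ij}\psi_{ij}=0$. Take $r=p\otimes q+\delta_n\zeta$, which is a distribution for large $n$. Then $\hat r-p\otimes q=o_p(n^{-1/4})$. The function $M$ has a minimum at $p\otimes q$, so Taylor expansion there gives
\[
\sqrt n\,\hat M\pto0,\qquad
\sqrt n\,\hat T_A=\sqrt n\sum_{i,j}(\hat r_{ij}-r_{ij})\psi_{ij}+o_p(1)\dto N(0,\sigma^2).
\]
Also $\hat\sigma\pto\sigma$. Hence $\max(|Z_A|,|Z_B|)\dto|N(0,1)|$, and the power tends to $\alpha$.
\end{proof}

\end{document}
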